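# A Tight Bound for Restarted Perceptron Algorithms that Rescale by Stretching

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rescaled perceptron algorithm of Peña and Soheili finds a point in an open convex cone $F\subseteq\mathbb R^m$ of width $\tau_F$ with $\mathcal O(m^5\log(1/\tau_F))$ calls to a separation oracle. It alternates between perceptron phases started at the origin and stretches of the space. Later work lowered the exponent to 3 within this design, and recently to 2 with a rescaling that also contracts the space.

We determine how far stretching alone can go. We consider algorithms that restart at the origin after rescaling, form their trial points linearly from a bounded number of stored vectors, and rescale by expanding maps that the oracle's past answers prove to lose no spherical volume. Each map must either preserve lengths in a fixed fraction of the dimensions or gain a fixed power of its determinant in volume. For large $m$ and $\tau\le m^{-4}$, we construct a cone of width at least $\tau$ and an adaptive separation oracle against which every such algorithm needs $\Omega(m^3\log(1/\tau)/\log m)$ calls. We also attain this bound with a deterministic algorithm that uses only the original rank-one stretch.

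## 1 Introduction

Consider the feasibility problem
$$y\in F, \tag{1}$$
where $F\subsetneq\mathbb R^m$ is a non-empty open convex cone. Access to $F$ is through a *separation oracle*. On input $y$, the oracle either confirms (1) or returns a *cut*: a vector $u$ with $\langle u,y\rangle\le0$ and $\langle u,v\rangle>0$ for all $v\in F$. The difficulty of (1) is measured by the width
$$\tau_F:=\sup\{r:\ \mathbb B(y,r)\subseteq F\text{ for some } y \text{ with }\|y\|=1\}.$$
The perceptron algorithm, which repeatedly adds a normalized cut to its trial point, needs $\mathcal O(1/\tau_F^2)$ calls [11].

Dunagan and Vempala [6], and Belloni, Freund, and Vempala [1], obtained a logarithmic dependence on $1/\tau_F$ by randomized rescaling. Peña and Soheili [12], using a transformation of Betke [3], gave a deterministic method. When a perceptron phase fails, its cuts reveal a direction in which $F$ is thin. The method stretches the space along that direction, which increases the spherical volume of the cone, and restarts from the origin. It makes $\mathcal O(m^5\log(1/\tau_F))$ calls. Hoberg and Rothvoss [8], and Dadush, Végh, and Zambelli [5], reached $\mathcal O(m^3\log(1/\tau_F))$ with better directions or with stretches of higher rank. Recently Chu and Zhang [4], and Ene, Nguyen, Nguyen, and Vladu [7], lowered the exponent of $m$ to 2 by pairing each stretch with a contraction.

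This raises the question of whether the contraction is needed. The design of [12] leaves many choices open. One could vary the step lengths, add momentum, end phases adaptively, use the cuts of all earlier phases to select a rescaling, or stretch many directions by large factors. The limitations we know of do not address these possibilities. Li and Terlaky [9] showed that one rescaling of [12] can decrease the width. Hoberg and Rothvoss [8, Section 2.1] observed that their estimate for extracting one thin direction is sharp. Chu and Zhang [4, Section 4.1.1] explained why the usual analysis of a stretch calls for phases of length $\Theta(m^2)$.

Our main result is that none of these choices can lower the exponent below 3. We define a class of *stretches* that contains the rescalings of [12], of [8], and of the image algorithm in [5]. It also contains every expanding map that preserves lengths on a subspace of dimension at least $m/2$ and is certified by the past cuts to lose no volume. For large $m$ and $\tau\le m^{-4}$, we show that the best worst-case number of calls on cones of width at least $\tau$ is
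$$\Theta\left(\frac{m^3\log(1/\tau)}{\log m}\right) \tag{2}$$
for restarted algorithms that rescale by stretches and form trial points from a bounded number of stored vectors. The upper bound in (2) improves on [5, 8] by a factor of $\log m$. The lower bound separates the whole class from the rescaling of [4, 7] by a factor of $m/\log m$.

The worst case in (2) is over all valid answers of the oracle, as in the guarantee of [12]. Our oracle is *adaptive*: it may look at the history and the stored vectors of the run, and it may answer a repeated query differently. The lower bound concerns a class of algorithms, and general cutting-plane methods need far fewer calls [13]. It does not cover warm starts, or methods such as the smooth perceptron that read an explicit constraint matrix. Some condition on $\tau$ is necessary, because the plain perceptron beats (2) when $\tau$ is much larger than $m^{-3/2}$. We have not optimized the exponent 4 or the constants.

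The oracle keeps all its cuts valid for a cone over a simplex that is small in the current norm. A simplex has an inradius about $m$ times smaller than its edges. This lets the oracle answer on the order of $m^2$ calls in each phase without cutting into the simplex. To prolong a phase further, it shortens two edges by a polynomial factor. A determinant estimate shows that each such concession allows only $\mathcal O(\log m)$ units of progress in log-volume, whereas $\Omega(m\log(1/\tau))$ units are needed. Resisting oracles that answer orthogonally to the trial point, or that shrink coordinates in cyclic order, are classical [10]. The new ingredient is the control of the simplex under arbitrary sequences of stretches.

## 2 Relaxation case

We begin with algorithms that carry one vector from each call to the next.

**Definition 1** Let $\gamma\in(0,1)$ and let $C\subseteq\mathbb R^m$ be a cone with non-empty interior. For $T\in\mathbb R^{m\times m}$ put
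$$\Delta:=|\det T|,\qquad \rho:=\sup\{\|Ty\|:y\in C,\ \|y\|=1\},\qquad \kappa:=\operatorname{rank}(T^{\mathrm T}T-I).$$
We call $T$ a *$\gamma$-stretch for $C$* if

(i) $\|Ty\|\ge\|y\|$ for all $y\in\mathbb R^m$;

(ii) $\rho^m\le\Delta$;

(iii) $\rho^\kappa\le\Delta^{1-\gamma}$.

The map $y\mapsto Ty/\|Ty\|$ on the unit sphere has Jacobian $\Delta/\|Ty\|^m$. Thus (ii) says that no part of $C$ loses spherical volume. Condition (iii) prevents a contraction from being disguised as an expansion through multiplication by a scalar. Given (i) and (ii), it holds whenever $\kappa\le(1-\gamma)m$. It also holds, for any $\kappa$, whenever the guaranteed volume gain $\Delta/\rho^m$ is at least $\Delta^\gamma$.

In the following scheme, $C$ is the cone defined by all cuts received so far.

**Stretched Relaxation Scheme**

1. let $B:=I$; $C:=\mathbb R^m$
2. (Search Phase) let $y:=0$ and repeat any number of times:
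   - call the oracle at $By$; if $By\in F$ then HALT
   - let $u$ be the cut returned; $C:=C\cap\{v:\langle u,v\rangle\ge0\}$
   - choose any $\beta,\eta\in\mathbb R$; $y:=\beta y+\eta B^{\mathrm T}u$
3. (Rescaling Phase) repeat any finite number of times:
   - choose any $\gamma$-stretch $T$ for $B^{-1}C$; $B:=BT^{-1}$
4. Return to Step 2.

All choices may be randomized and may depend on the whole history. The search phase covers the perceptron algorithm, von Neumann's algorithm, and the relaxation method with any step lengths. With $\gamma=1/2$ and $m\ge2$, the rescaling phase covers the following maps.

*Rank-one stretches.* Let $T=I+(\alpha-1)dd^{\mathrm T}$, where $\alpha>1$, $\|d\|=1$, and $|\langle d,y\rangle|\le\delta\|y\|$ on $B^{-1}C$. Then $\kappa=1$, $\Delta=\alpha$, and $\rho^2\le1+\delta^2(\alpha^2-1)$. So $T$ is allowed whenever the volume factor $\alpha/(1+\delta^2(\alpha^2-1))^{m/2}$ of [12, Lemma 2] is at least one.

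*Stretches of higher rank.* Let $T=(I+\alpha M)^{1/2}$ with $M=\sum_k\lambda_ku_ku_k^{\mathrm T}$ and $0<\alpha\le1/\|M\|$. Here the $u_k$ are unit vectors that are non-negative on $B^{-1}C$, and the $\lambda_k$ are convex weights with $\|\sum_k\lambda_ku_k\|\le1/(10m)$. For unit $y\in B^{-1}C$ we have $y^{\mathrm T}My\le\sum_k\lambda_k\langle u_k,y\rangle\le1/(10m)$, so $\rho^m\le e^{\alpha/20}$. Since $\operatorname{tr}M=1$ and $1+a\ge e^{a/2}$ on $[0,1]$, we also have $\Delta\ge e^{\alpha/4}$. Hence $T$ is allowed. This is the rescaling of [8, Lemma 8]. Up to an immaterial scalar, the image algorithm of [5] uses the case $\alpha=1$.

**Theorem 1** *Let $\gamma\in(0,1)$, and assume $g:=\lfloor\gamma m/328\rfloor\ge4$ and $0<\tau\le m^{-4}$. There are an open polyhedral cone $F\subseteq\mathbb R^m$ with $\tau_F\ge\tau$ and an adaptive separation oracle for $F$ such that no run of the stretched relaxation scheme halts within*
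$$\frac{g^3\log(1/\tau)}{48\log g}=\Omega\left(\frac{\gamma^3m^3\log(1/\tau)}{\log m}\right)$$
*oracle calls.*

The proof rests on three lemmas. The first shows that a trial point far in angle from a reference direction lies well outside the oracle's simplex. The second supplies cuts for such points that are nearly orthogonal to the reference direction. The third bounds what the oracle must give up in response to a stretch.

We need some notation. Put $n:=2g$, so that $n\le\gamma m/164$. Write points of $\mathbb R^m$ as $v=(x,t,w)\in\mathbb R^n\times\mathbb R\times\mathbb R^{m-n-1}$. Let $e_1,\dots,e_m$ be the coordinate vectors, let $z:=e_{n+1}$, and let $D:=\operatorname{span}\{e_{n+2},\dots,e_m\}$. For $r\in\mathbb R^n$ with positive entries define
$$\|x\|_r:=\sum_{i=1}^n\frac{|x_i|}{r_i},\qquad K_r:=\{(x,t,w):x\ge0,\ \|x\|_r\le t\}.$$
The cone $K_r$ contains $z$ and each $z+r_ie_i$, satisfies $K_r+D=K_r$, and shrinks when entries of $r$ decrease.

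For a non-singular $B$, let $\Pi_B$ be the orthogonal projection onto $(B^{-1}D)^\perp=B^{\mathrm T}D^\perp$, and put
$$|v|_B:=\|\Pi_BB^{-1}v\|=\min_{v'\in D}\|B^{-1}(v+v')\|.$$
We say that $r$ *fits* $B$ if
$$r_i|e_i|_B\le\tfrac14|z|_B,\qquad i=1,\dots,n. \tag{3}$$

The reference direction is the unit vector $\hat z:=\Pi_BB^{-1}z/|z|_B$. For a subspace $W$, let $h(W)$ be the length of the orthogonal projection of $\hat z$ onto $W$. For a non-zero $u\in D^\perp$, write $h(u):=h(\operatorname{span}\{B^{\mathrm T}u\})$.

If $u\in D^\perp$, then $\langle u,v\rangle=\langle B^{\mathrm T}u,\Pi_BB^{-1}v\rangle$ for every $v$. In particular $|\langle u,e_i\rangle|\le\|B^{\mathrm T}u\|\,|e_i|_B$. Consequently, if $r$ fits $B$, $i\le n$, and $\langle u,e_i\rangle\ne0$, then
$$h(u)=\frac{|\langle u,z\rangle|}{\|B^{\mathrm T}u\|\,|z|_B}\le\frac{|\langle u,z\rangle|}{4r_i|\langle u,e_i\rangle|}. \tag{4}$$

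**Lemma 1** *Assume $r$ fits $B$, and $W\subseteq B^{\mathrm T}D^\perp$ is a subspace with $h(W)^2\le3/4$. Then*
$$2|t|\le\|x\|_r\quad\text{for all }(x,t,w)\in BW. \tag{5}$$

**Proof:** Otherwise $BW$ contains a point $v=(x,1,w)$ with $\|x\|_r<2$. The vector $B^{-1}v\in W$ is fixed by $\Pi_B$, so (3) gives
$$\left\|\frac{B^{-1}v}{|z|_B}-\hat z\right\|=\frac{|v-z|_B}{|z|_B}\le\sum_{i=1}^n\frac{|x_i|\,|e_i|_B}{|z|_B}\le\frac{\|x\|_r}4<\frac12.$$
The squared distance from $\hat z$ to $W$ equals $1-h(W)^2\ge1/4$, a contradiction. ■

**Lemma 2** *Assume $r$ fits $B$, and $W$ is a subspace of dimension at most one that satisfies (5).*

*(a) There is a non-zero $u\in D^\perp$ that vanishes on $BW$, is non-negative on $K_r$, and has $h(u)\le1/g$.*

*(b) Let $0<r'\le r$ and $0<\mu\le1/2$. Suppose $r'_j\le\mu r_j$ for all $j$ in a set $J\subseteq\{1,\dots,n\}$ of size two. Then there is a non-zero $u\in D^\perp$ that vanishes on $BW$, is non-negative on $K_{r'}$, and has $h(u)\le\mu$.*

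**Proof:** Let $(\bar x,\bar t,\bar w)$ span $BW$. If $\bar x=0$, then $\bar t=0$ and $u=e_1$ serves in both parts. Otherwise normalize so that $\|\bar x\|_r=1$, whence $|\bar t|\le1/2$. The linear function $\varphi(x):=\sum_i\operatorname{sign}(\bar x_i)x_i/r_i$ satisfies $\varphi(\bar x)=1$ and $|\varphi(x)|\le\|x\|_r$.

(a) Choose $i$ with $|\bar x_i|/r_i\le1/n$. Put $\varepsilon:=2|\bar x_i|/r_i$ and $c:=(\bar x_i/r_i+\varepsilon\bar t)\varphi$. Then
$$0\le\varepsilon\le2/g,\qquad |c(x)|\le\varepsilon\|x\|_r\ \text{ on }\mathbb R^n,\qquad c(x)=x_i/r_i+\varepsilon t\ \text{ on }BW. \tag{6}$$
Define $u$ by
$$\langle u,v\rangle:=x_i/r_i+\varepsilon t-c(x).$$
It vanishes on $D$ and on $BW$. On $K_r$ it is at least $\varepsilon(t-\|x\|_r)\ge0$. Moreover $\langle u,z\rangle=\varepsilon$ and $r_i\langle u,e_i\rangle\ge1-\varepsilon\ge1/2$. By (4), $h(u)\le\varepsilon/2\le1/g$.

(b) Put $c:=\bar t\varphi$, and choose a non-zero $a\in\mathbb R^n$ supported on $J$ with $\langle a,\bar x\rangle=0$. Then
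$$2|c(x)|\le\|x\|_r\ \text{ on }\mathbb R^n,\qquad c(x)=t\ \text{ and }\ \langle a,x\rangle=0\ \text{ on }BW. \tag{7}$$
Scale $a$ so that $\max_{i\in J}r'_i|a_i|=1$, and let $j$ attain the maximum. Define $u$ by
$$\langle u,v\rangle:=\langle a,x\rangle+2t-2c(x).$$
It vanishes on $D$ and on $BW$. On $K_{r'}$, both $|\langle a,x\rangle|$ and $2|c(x)|$ are at most $\|x\|_{r'}\le t$, so $u$ is non-negative there. Finally, $\langle u,z\rangle=2$ and
$$r_j|\langle u,e_j\rangle|\ge\frac{r_j}{r'_j}-1\ge\frac1\mu-1\ge\frac1{2\mu}.$$
By (4), $h(u)\le\mu$. ■

Let $\operatorname{Vol}_B$ denote the $(n+1)$-dimensional volume of the parallelepiped spanned by the images of $e_1,\dots,e_n,z$ under $\Pi_BB^{-1}$. Define the potential
$$\Phi(B,r):=\frac{r_1\cdots r_n\operatorname{Vol}_B}{|z|_B^{\,n+1}}.$$
Hadamard's inequality and (3) yield
$$\Phi(B,r)\le4^{-n}\quad\text{whenever $r$ fits $B$}. \tag{8}$$

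**Lemma 3** *Assume $r$ fits $B$ and $K_r\subseteq C$. Let $T$ be a $\gamma$-stretch for $B^{-1}C$, with $\rho$ as in Definition 1. Put $B':=BT^{-1}$ and $r':=\rho^{-81}r$. Then $r'$ fits $B'$ and*
$$\Phi(B',r')\ge\rho^{81n}\,\Phi(B,r).$$

**Proof:** We have $(B')^{-1}=TB^{-1}$ and $K_r+D\subseteq C$. Therefore
$$|v|_{B'}\ge|v|_B\ \text{ for all }v,\qquad |v|_{B'}\le\rho|v|_B\ \text{ for }v\in K_r. \tag{9}$$
The quadratic form $|v|_{B'}^2-|v|_B^2$ is thus positive semidefinite. Its square root, denoted $[v]$, is a seminorm. Applying (9) to $z$ and to $z+r_ie_i$, and then using (3), we get
$$[r_ie_i]\le[z]+[z+r_ie_i]\le\tfrac94\sqrt{\rho^2-1}\;|z|_B.$$
Since $\rho\ge1$, Bernoulli's inequality gives
$$r_i^2|e_i|_{B'}^2\le\frac{1+81(\rho^2-1)}{16}\,|z|_B^2\le\frac{\rho^{162}}{16}\,|z|_{B'}^2.$$
Hence $r'$ fits $B'$.

Next, $|\det B^{-1}|$ is the product of $\operatorname{Vol}_B$ and the volume of the parallelepiped spanned by $B^{-1}e_{n+2},\dots,B^{-1}e_m$. Passing to $B'$ multiplies the determinant by $\Delta$. It multiplies the second factor by the product of the singular values of the restriction of $T$ to $B^{-1}D$. These singular values lie in $[1,\rho]$ because $D\subseteq C$. At most $\kappa$ of them differ from one, because the compression of $T^{\mathrm T}T-I$ to a subspace has rank at most $\kappa$. By conditions (iii) and (ii),
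$$\frac{\operatorname{Vol}_{B'}}{\operatorname{Vol}_B}\ge\frac{\Delta}{\rho^\kappa}\ge\Delta^\gamma\ge\rho^{\gamma m}.$$
Together with $|z|_{B'}\le\rho|z|_B$, this shows that $\Phi$ is multiplied by at least $\rho^{\gamma m-81n-(n+1)}$. The exponent is at least $81n$ because $\gamma m\ge164n$. ■

**Proof of Theorem 1:** Let $\mathbf 1\in\mathbb R^n$ be the all-ones vector, and let $F$ be the interior of $K_{4n\tau\mathbf 1}$. The point $(2\tau\mathbf 1,1,0)\in F$ has norm less than 2. Its distance to each hyperplane $x_i=0$ is $2\tau$. Its distance to the hyperplane $\sum_ix_i=4n\tau t$ is $2n\tau/\sqrt{n+16n^2\tau^2}\ge2\tau$. Hence $\tau_F\ge\tau$.

We describe a rule that answers every call with a vector $u$, and then show that its answers are cuts for $F$ for the stated number of calls. Later calls can be answered by any separation oracle for $F$.

*The rule.* Partition $\{1,\dots,n\}$ into $g$ groups of size $n/g$, arranged in a cyclic order. The oracle maintains a vector $r$, initially $\frac14\mathbf 1$. After each stretch it replaces $r$ by $\rho^{-81}r$.

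Split the calls of each search phase into consecutive blocks of $L:=\lfloor g^2/2\rfloor$ calls, numbered $b=0,1,2,\dots$. Let $r^0$ be the value of $r$ at the start of the phase, and let $W:=\operatorname{span}\{y\}$ for the current $y$.

- In block $0$, the oracle answers by Lemma 2(a), applied to $r^0$.
- At the first call of a block $b\ge1$, the oracle performs a *shrink*. It takes the next group $J$ in the cyclic order, which continues from phase to phase, and divides $r_j$ by $g^2$ for each $j\in J$. This group has now been shrunk $\lceil b/g\rceil$ times in the current phase. The oracle answers all calls of the block by Lemma 2(b), with $(r^0,r)$ in place of $(r,r')$ and with $\mu=g^{-2\lceil b/g\rceil}$.

*The rule is well defined.* We argue by induction along the run. The entries of $r$ never increase, and each answer is non-negative on the current $K_r$. So $K_r\subseteq C$ at all times. Initially $r$ fits $B=I$. Shrinks preserve this property, and so do stretches by Lemma 3.

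It remains to check (5) at each call. A phase starts with $W=\{0\}$. Each answer $u$ lies in $D^\perp$, so $W\subseteq B^{\mathrm T}D^\perp$ throughout the phase. Each answer also vanishes on $BW$, so $B^{\mathrm T}u$ is orthogonal to $W$. The next subspace $W_+$ lies in $W+\operatorname{span}\{B^{\mathrm T}u\}$, and hence
$$h(W_+)^2\le h(W)^2+h(u)^2. \tag{10}$$
However long the phase lasts, it follows that
$$h(W)^2\le\frac L{g^2}+Lg\sum_{\nu\ge1}g^{-4\nu}\le\frac12+\frac{g^3}{2(g^4-1)}\le\frac34.$$
Lemma 1, applied to $r^0$, now gives (5).

*The answers are cuts for $F$.* Consider the moment at which the $Q$th call is answered, where $Q\le g^3\log(1/\tau)/(48\log g)$. Let $\ell$ be the number of shrinks so far, and let $P$ be the product of the values $\rho$ over all stretches so far. Each shrink follows its own completed block, so
$$\ell\le\frac QL\le\frac{3Q}{g^2}\le\frac{g\log(1/\tau)}{16\log g}. \tag{11}$$

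The potential starts at $4^{-n}$, and each shrink multiplies it by $g^{-2n/g}$. Lemma 3 and (8) therefore give $P^{81n}g^{-2n\ell/g}\le1$, that is,
$$P^{81}\le g^{2\ell/g}.$$
No group has been shrunk more than $\lceil\ell/g\rceil$ times. Using (11), we obtain for every $i$
$$r_i\ge\tfrac14P^{-81}g^{-2\lceil\ell/g\rceil}\ge\tfrac14g^{-2-4\ell/g}\ge\frac{\tau^{1/4}}{4g^2}\ge4n\tau.$$
The last step holds because $16ng^2\le m^3\le\tau^{-3/4}$.

Thus $F\subseteq K_r$. The $Q$th answer $u$ is non-zero and non-negative on the open set $F$, so it is positive on $F$. It also satisfies $\langle u,By\rangle=0$. Hence $By\notin F$ and $u$ is a valid cut. ■

This oracle always answers the origin with $e_1$. So in a run that does not repeat a non-zero query, the answers above are the values of a single separation map for $F$.

## 3 General case

Momentum, averaging, and similar devices carry several vectors from one call to the next. We model them by letting the search phase keep a subspace of dimension at most $s$, namely the span of the stored vectors. This limit applies only to the formation of trial points. The choice of coefficients and stretches may still use every past cut.

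**General Stretched Scheme**

1. let $B:=I$; $C:=\mathbb R^m$
2. (Search Phase) let $W:=\{0\}$ and repeat any number of times:
   - choose any $y\in W$ and call the oracle at $By$; if $By\in F$ then HALT
   - let $u$ be the cut returned; $C:=C\cap\{v:\langle u,v\rangle\ge0\}$
   - replace $W$ by any subspace of $W+\operatorname{span}\{B^{\mathrm T}u\}$ of dimension at most $s$
3. (Rescaling Phase) repeat any finite number of times:
   - choose any $\gamma$-stretch $T$ for $B^{-1}C$; $B:=BT^{-1}$
4. Return to Step 2.

**Theorem 2** *Let $\gamma\in(0,1)$ and let $s\ge1$ be an integer. Assume $g:=\lfloor\gamma m/(164(s+1))\rfloor\ge4$ and $0<\tau\le m^{-4}$. There are an open polyhedral cone $F\subseteq\mathbb R^m$ with $\tau_F\ge\tau$ and an adaptive separation oracle for $F$ such that no run of the general stretched scheme halts within*
$$\frac{g^3\log(1/\tau)}{48\log g}=\Omega\left(\Big(\frac{\gamma m}{s}\Big)^3\,\frac{\log(1/\tau)}{\log m}\right)$$
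*oracle calls.*

We keep the notation of Section 2, now with $n:=(s+1)g$. Since $n\le\gamma m/164$ still holds, Lemmas 1 and 3 remain valid. Only Lemma 2 has to be extended.

**Lemma 4** *With $n=(s+1)g$, Lemma 2 holds for subspaces $W$ of dimension at most $s$, provided the set $J$ in part (b) has size $s+1$.*

**Proof:** The cuts in Lemma 2 were built from (6) and (7) alone, so it suffices to establish those two displays. Let $X:=\{x:(x,t,w)\in BW\}$ and $p:=\dim X\le s$. By (5), on $BW$ the coordinate $t$ is a linear function of $x\in X$, bounded in absolute value by $\|x\|_r/2$.

For (6), put
$$\sigma_i:=\max\{|x_i|/r_i:\ x\in X,\ \|x\|_r\le1\}.$$
Take an Auerbach basis of $X$, that is, vectors $x^1,\dots,x^p$ in the unit ball of $(X,\|\cdot\|_r)$ that span a parallelepiped of maximal volume. By Cramer's rule, every point of that ball has coefficients in $[-1,1]$ in this basis. Hence $\sigma_i\le\sum_k|x^k_i|/r_i$, and so $\sum_i\sigma_i\le p$.

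Choose $i$ with $\sigma_i\le s/n\le1/g$, and let $\varepsilon:=2\sigma_i$. On $X$, the linear function $x_i/r_i+\varepsilon t$ is bounded in absolute value by $(\sigma_i+\varepsilon/2)\|x\|_r=\varepsilon\|x\|_r$. The Hahn–Banach theorem extends it to a linear function $c$ on $\mathbb R^n$ with the same bound. This gives (6).

For (7), extend $t$ from $X$ to $\mathbb R^n$ in the same way. Since $|J|>p$, some non-zero vector $a$ supported on $J$ is orthogonal to $X$. ■

**Proof of Theorem 2:** Use the cone and the rule from the proof of Theorem 1, with $W$ the stored subspace and with Lemma 4 in place of Lemma 2. The groups now have size $n/g=s+1$, as Lemma 4 requires. Inequality (10) holds in any dimension. The remaining estimates used only $4\le g\le n\le\gamma m/164$ and $\tau\le m^{-4}$. ■

## 4 Optimal version of the rescaled perceptron algorithm

We now show that the lower bound is attained, including its factor $1/\log m$. The idea is that the cuts from one phase of $\mathcal O(m^2)$ updates always justify $\Omega(\log m)$ rank-one stretches. If a stretch barely shortens the cuts, they can be used again. If it would shorten them substantially, they reveal a direction thin enough to be stretched many times.

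Let $N:=288m^2$, and let $q$ be the largest integer with $q2^q\le\sqrt{48m}$. Given vectors $u_0,\dots,u_{N-1}$ and $a\ne0$, let $S(a)$ be the longer of the two partial sums $\sum_{\langle a,u_k\rangle>0}u_k$ and $\sum_{\langle a,u_k\rangle<0}u_k$. Splitting the cuts by a hyperplane in this way is due to Hoberg and Rothvoss [8]. Taking inner products with $a$ shows that
$$\|S(a)\|\ge\frac1{2\|a\|}\sum_k|\langle a,u_k\rangle|. \tag{12}$$

For a unit vector $d$, the operation $\mathrm{Stretch}(d)$ sets
$$B:=B(I-\tfrac12dd^{\mathrm T}),\qquad u_k:=(I-\tfrac12dd^{\mathrm T})u_k\quad\text{for all }k.$$
This is the rescaling $T=I+dd^{\mathrm T}$ of [12]. The vectors $u_k$ are not renormalized.

**Repeatedly Stretched Perceptron Algorithm**

1. let $B:=I$
2. (Perceptron Phase) let $y:=0$; for $k=0,\dots,N-1$:
   - call the oracle at $By$; if $By\in F$ then HALT
   - let $u$ be the cut returned; $u_k:=B^{\mathrm T}u/\|B^{\mathrm T}u\|$; $y:=y+u_k$
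3. (Rescaling Phase) repeat $q$ times:
   - find $\xi\in\{-1,1\}^m$ as in Lemma 5 below; $d:=S(\xi)/\|S(\xi)\|$
   - if $\sum_k|\langle d,u_k\rangle|\le N/q$ then apply $\mathrm{Stretch}(d)$
   - else let $d':=S(d)/\|S(d)\|$, apply $\mathrm{Stretch}(d')$ $q$ times, and end the phase
4. Return to Step 2.

**Theorem 3** *Let $m\ge2$ and let $F\subsetneq\mathbb R^m$ be a non-empty open convex cone. The algorithm above is an instance of the stretched relaxation scheme for every $0<\gamma\le1-1/m$. With any separation oracle for $F$, adaptive or not, it finds a point of $F$ within*
$$288m^2\left(1+\frac{m\log(2/\tau_F)}{q\log1.5}\right)=\mathcal O\left(\frac{m^3\log(2/\tau_F)}{\log m}\right)$$
*oracle calls.*

The sign vector comes from a standard use of the fourth moment method [2].

**Lemma 5** *Given non-zero $u_0,\dots,u_{N-1}\in\mathbb R^m$, a vector $\xi\in\{-1,1\}^m$ with*
$$\sum_k|\langle\xi,u_k\rangle|\ge\frac1{\sqrt3}\sum_k\|u_k\|$$
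*can be found deterministically in $\mathcal O(mN)$ operations.*

**Proof:** For $b\ge0$ we have $b-\frac32b^2+\frac12b^4=\frac12b(b-1)^2(b+2)\ge0$. With $\lambda_k:=\sqrt3\|u_k\|$, this gives
$$\sum_k|\langle\xi,u_k\rangle|\ge\sum_k\left(\frac{3\langle\xi,u_k\rangle^2}{2\lambda_k}-\frac{\langle\xi,u_k\rangle^4}{2\lambda_k^3}\right).$$
For uniformly random signs, $\mathbb E\langle\xi,u_k\rangle^2=\|u_k\|^2$ and $\mathbb E\langle\xi,u_k\rangle^4\le3\|u_k\|^4$. So the right-hand side has mean at least $\sum_k\|u_k\|/\sqrt3$.

Fix the signs one at a time so that its conditional mean never decreases. For each $k$, that mean is determined by the signed sum of the fixed coordinates of $u_k$, and by the sums of the second and fourth powers of the others. These quantities are updated in $\mathcal O(N)$ operations per sign. ■

**Proof of Theorem 3:** Let $C$ be the cone defined by the cuts received so far. We first show that every stretch is along a unit vector $d$ with
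$$0\le\langle d,v\rangle\le\frac{\|v\|}{\sqrt{6m}}\quad\text{for all }v\in B^{-1}C. \tag{13}$$

Each perceptron update increases $\|y\|^2$ by at most one, so a completed perceptron phase ends with $\|\sum_ku_k\|\le\sqrt N$. The operation Stretch preserves this bound and keeps each $u_k$ non-negative on $B^{-1}C$. Hence, at any moment of the rescaling phase, every partial sum $f$ of the $u_k$ satisfies $0\le\langle f,v\rangle\le\sqrt N\|v\|$ on $B^{-1}C$. Its direction satisfies (13) provided
$$\|f\|\ge\sqrt{6mN}=\frac N{\sqrt{48m}}. \tag{14}$$

A stretch in the "if" branch reduces $\sum_k\|u_k\|$ by at most $\frac12\sum_k|\langle d,u_k\rangle|\le N/(2q)$. So $\sum_k\|u_k\|\ge N/2$ whenever $\xi$ is computed. By (12) and Lemma 5, $\|S(\xi)\|\ge N/(4\sqrt{3m})$, which is (14).

In the "else" branch, (12) gives $\|S(d)\|>N/(2q)$. Each application of $\mathrm{Stretch}(d')$ halves the partial sum over the same index set and preserves its direction. Before each of the $q$ applications, its length is therefore at least $N/(q2^q)\ge N/\sqrt{48m}$. This proves (13) in both branches.

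By (13), every stretch has $\kappa=1$, $\Delta=2$, and $\rho^m\le(1+\frac1{2m})^{m/2}\le e^{1/4}$. So it is a $\gamma$-stretch for every $\gamma\le1-1/m$.

Let $\mathbb B$ be the unit ball and $\tilde F:=B^{-1}F$. Since $T(\tilde F\cap\mathbb B)\subseteq\rho\,(T\tilde F\cap\mathbb B)$, each stretch multiplies $\operatorname{vol}(\tilde F\cap\mathbb B)/\operatorname{vol}(\mathbb B)$ by at least $2e^{-1/4}>1.5$. This ratio starts at $(\tau_F/2)^m$ or more and never exceeds one. Hence there are at most $m\log(2/\tau_F)/\log1.5$ stretches in all.

Every rescaling phase performs at least $q$ stretches, which gives the stated number of calls. Finally, the maximality of $q$ gives $2^{2q+1}\ge(q+1)2^{q+1}>\sqrt{48m}$, so $q>\frac14\log_2(12m)$. ■

Theorems 2 and 3 together establish (2) for fixed $\gamma$ and $s$, large $m$, and $\tau\le m^{-4}$.

We close by checking that the rescaling of [4, 7] beats (2) against the same adaptive oracles. The construction is theirs, apart from the constants and the deterministic choice of signs. Run a perceptron phase of length $N=18m$, take $\xi$ from Lemma 5, and put
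$$y:=\sum_ku_k,\qquad f:=\sum_k\operatorname{sign}(\langle\xi,u_k\rangle)\,u_k,\qquad T:=\Big(I+\frac{ff^{\mathrm T}-yy^{\mathrm T}}{2N}\Big)^{1/2}.$$
Then $\|y\|^2\le N$ and $\|f\|^2\ge N^2/(3m)=6N$. Hence $T^2\succeq\frac12I$ and
$$\Delta^2\ge\Big(1+\frac{\|f\|^2}{2N}\Big)\Big(1-\frac{\|y\|^2}{2N}\Big)\ge2.$$
On $B^{-1}C$ we have $|\langle f,v\rangle|\le\langle y,v\rangle$, so $\rho\le1$. The volume argument above then bounds the number of calls by $\mathcal O(m^2\log(2/\tau_F))$.

The matrix $\sqrt2\,T$ acts on cones exactly as $T$ does, and it satisfies conditions (i) and (ii) of Definition 1. Theorems 1 and 2 would therefore be false without condition (iii).
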